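# Limits of Parallel MAP Inference in Tractable Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether exact maximum a posteriori (MAP) inference can be parallelized in families of graphical models whose linear programming (LP) relaxation is always tight, when the potentials are small integers. For graph cuts the answer is known to be yes. We show that for pairwise $k$-submodular models, with $k$ part of the input, the problem is P-complete under polylogarithmic-space reductions. It is therefore not in NC unless EXP = PSPACE. This holds even when the graph splits into two forests of stars, each star is $k$-submodular, and the LP optimum is unique and well conditioned. The same is true for submodular models on diamond lattices. In the other direction, we prove a dichotomy for every fixed finite-valued language on at most three labels: MAP inference is NP-hard, or it reduces to logarithmically many maximum flows. In the second case, instances with polynomially bounded weights are solvable in RNC, and in almost linear sequential time.

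## 1 Introduction

MAP inference asks for a lowest-energy configuration of a discrete graphical model. The standard approach is the LP relaxation over the local polytope [23]. To solve it on large graphs, Fu, Wang and Banerjee [8] split the graph into trees and update all trees in parallel. Each iteration of their Bethe-ADMM algorithm parallelizes well, but the iterations follow one another. We ask whether some other parallel algorithm could avoid a long sequence of iterations altogether.

The natural place to ask this is the *tractable* families, on which the relaxation is tight for every graph and all nonnegative weights. Unless P = NP, these account for all polynomial-time solvable finite-valued languages [22]. One must also restrict the size of the numbers. Maximum flow is P-complete with exponentially large capacities [10], whereas with polynomially bounded capacities it has a randomized parallel algorithm of polylogarithmic depth [16]. So the question is whether all tractable models with small potentials parallelize as graph cuts do.

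The usual hardness argument does not answer this. One can encode a circuit by charging one unit for each wrong gate, but such potentials define an NP-hard family. The resulting LP can also be badly conditioned, since an exponentially small fractional violation may change the output. Protecting each gate against all later gates leads to exponentially large weights.

We prove two results.

**Many labels.** We consider $k$-submodular energies, a standard multi-label generalization of graph cuts [11, 12, 14]. Theorem 1 reduces the evaluation of a circuit with $n$ gates, in space $O(\log^2 n)$, to MAP inference in a pairwise $k$-submodular model. The model has size $N=n^{O(\log n)}$, it has $k=n^{O(1)}$, and its potentials are integers of size at most $k^{1/6}$. Hence no algorithm of polynomial work has depth $k^{o(1)}\log^{O(1)}N$, unless every circuit can be evaluated in depth $n^{o(1)}$ with quasi-polynomial work. The construction runs a *reversible* computation on an error-correcting code. The code keeps fractional errors from growing quickly, and reversibility makes each tree $k$-submodular.

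**Three labels.** Theorem 2 shows that every fixed finite-valued language on at most three labels, with factors of any fixed arity, is NP-hard or is solved by logarithmically many maximum flows. For polynomially bounded weights, this gives polylogarithmic depth.

Two limitations should be stated at the outset. The reduction in Theorem 1 has quasi-polynomial size, so it does not give P-completeness under logspace reductions. Also, the number of labels and the size of the stars grow with the input. We do not classify fixed languages with four or more labels.

Section 2 gives definitions and discusses earlier work. Section 3 proves the hardness result, Section 4 gives the three-label algorithm, and Section 5 concludes.

## 2 Background and Related Work

We first define the models and the notion of parallel time, and then describe the closest earlier results.

### 2.1 Problem Definition

A pairwise Markov random field (MRF) on a graph $G=(V,E)$ has energy

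$$\mathcal E(x)=\sum_{u\in V}\theta_u(x_u)+\sum_{(u,v)\in E}\theta_{uv}(x_u,x_v).\tag{1}$$

Its size $N$ is the number of table entries, and a MAP assignment minimizes $\mathcal E$. The local polytope $L(G)$ consists of distributions $\mu_u$ and $\mu_{uv}$ such that each $\mu_{uv}$ has marginals $\mu_u$ and $\mu_v$. The LP relaxation minimizes $\langle\theta,\mu\rangle$ over $L(G)$. It is *tight* if its value is $\min_x\mathcal E(x)$. On any tree in $G$, the components of $\mu\in L(G)$ are the marginals of a joint distribution [23].

Let the label set be $\Lambda\cup\{\bot\}$ with $|\Lambda|=k$. Define commutative, idempotent operations $\sqcap,\sqcup$ by

$$a\sqcap\bot=\bot,\qquad a\sqcup\bot=a,\qquad a\sqcap b=a\sqcup b=\bot\quad\text{for distinct }a,b\in\Lambda.$$

They act on tuples coordinatewise. A function $f$ is *$k$-submodular* [12] if

$$f(x\sqcap x')+f(x\sqcup x')\le f(x)+f(x')\quad\text{for all }x,x'.\tag{2}$$

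For $k=1$ this is ordinary submodularity.

Let $\mathcal C$ be the class of pairwise MRFs given as $\mathcal E=\sum_\tau\mathcal E_\tau$, where the $\tau$ are edge-disjoint trees and each $\mathcal E_\tau$ is a $k$-submodular energy on $\tau$. For a sum of $k$-submodular terms, the *basic LP*, which has one joint distribution per term and consistent node marginals, is tight [18]. Every $\mu\in L(G)$ extends to such joint distributions on the trees. So the relaxation is tight throughout $\mathcal C$. Fixing variables preserves (2), so a MAP assignment can be found in polynomial time.

We measure parallel time and work by the depth and size of uniform Boolean circuits. NC means polylogarithmic depth and polynomial size, and RNC is its randomized version. A transformation using work space $O(\log^2 n)$ has circuits of depth $O(\log^4 n)$ and size $n^{O(\log n)}$, and NC is contained in polylogarithmic space [4].

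### 2.2 Parallel Algorithms and Hardness Results

The MAP LP relaxation can encode general linear programs [21], but that result concerns families on which it is not tight. Fortnow and Lund [7] use low-degree polynomials to verify polynomial-time computations by public-coin protocols in small space. Kalai, Raz and Regev [15] use no-signaling proofs to show that approximate linear programming over a fixed polytope is P-hard under quasi-polynomial reductions.

Our use of low-degree polynomials comes from this line of work. We also use the three-register technique of Ben-Or and Cleve [2] and uncomputation [3]. Property (6) below is a form of smoothness for label cover [17]. What is new is that these ingredients can be arranged to satisfy (2). We know of no earlier P-hardness result for a tractable finite-valued family with small potentials.

On the algorithmic side, certain basic $k$-submodular functions can be represented by a single cut network [14]. Such representations already fail for Boolean submodular factors of arity four [24]. Axiotis et al. [1] get around this in the Boolean case by repeatedly approximating the residual factors by cut functions. Section 4 follows their strategy, using a network of literals as in roof duality [5]. The new step is to handle skew bisubmodular factors, the remaining tractable case on three labels [13]. For these, the algorithms we know of are linear programming and sequential combinatorial methods [9].

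## 3 Construction and Analysis

We first rewrite a circuit as a reversible computation that acts on lines of a finite vector space. We then turn this computation into an MRF and analyze its LP relaxation.

### 3.1 Reversible Computation on Lines

We start from the circuit value problem, which is P-complete [20]. The gates are $0,\dots,n-1$, with $n\ge2$. Gate $0$ has value $0$. Every other gate $g$ has value

$$\operatorname{val}(g)=1-\operatorname{val}(i_g)\operatorname{val}(j_g)$$

for given $i_g,j_g<g$. The output is $\operatorname{val}(n-1)$.

Let $m$ be the least power of two with $2^m\ge n$, and identify each gate with its binary expansion in $\{0,1\}^m$. Set

$$T=(n-1)(4m^2+1)+m^2.$$

Choose a prime $q$ with $6T\le q\le12T$, and let $\mathbb F$ be the field with $q$ elements.

A *state* is a triple $P=(A,X,Y)$ of multilinear polynomials on $\mathbb F^m$, which we call registers. A *line in direction $r$* is obtained by fixing all coordinates except $z_r$. Let $\Lambda$ be the set of affine maps $\mathbb F\to\mathbb F^3$, so $|\Lambda|=q^6$. The restriction $P|_\ell$ of a state to a line, as a function of $z_r$, belongs to $\Lambda$.

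A *step* consists of a direction $r$ and a permutation $\sigma_\ell$ of $\Lambda$ for each line $\ell$ in that direction. It takes $P$ to $P'$ if $P'|_\ell=\sigma_\ell(P|_\ell)$ for all these lines.

**Lemma 1** *There are $T$ steps $(r_t,\sigma_{t,\ell})$, computable from the circuit in space $O(\log^2 n)$, and states $P_0=0,P_1,\dots,P_T$ such that step $t$ takes $P_{t-1}$ to $P_t$. The second register of $P_T$ is the constant $\operatorname{val}(n-1)$.*

*Proof:* For $b\in\{0,1\}$, let $R_{r,b}$ be the linear operator that substitutes $z_r=b$. For distinct registers $U,U'$, the instruction $U'\leftarrow U'\pm R_{r,b}U$ preserves multilinearity. On a line in direction $r$, it replaces $u'(\cdot)$ by $u'(\cdot)\pm u(b)$ and leaves the other components alone. This is a permutation of $\Lambda$, so the instruction is a step.

Let $U''$ be the third register and let $M_1,M_2$ be linear operators. Consider the sequence

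$$U'\leftarrow U'\mp M_2U'',\quad U''\leftarrow U''+M_1U,\quad U'\leftarrow U'\pm M_2U'',\quad U''\leftarrow U''-M_1U.\tag{3}$$

Whatever the registers contain, its net effect is $U'\leftarrow U'\pm M_2M_1U$. By induction, an instruction of this form for a product of $2^j$ substitutions takes $4^j$ steps. Substituting all $m$ coordinates evaluates a polynomial at a point. So, for any gate $h$, we can add the constant $\pm A(h)$ to $X$ or $Y$ in $m^2$ steps, with no other net change.

Let $\delta_g$ be the multilinear polynomial that equals $1$ at $g$ and $0$ elsewhere on $\{0,1\}^m$. For $g=1,\dots,n-1$, execute

$$\begin{aligned}&X\leftarrow X+A(i_g),\qquad Y\leftarrow Y+A(j_g),\\&A\leftarrow A+(1-XY)\delta_g,\\&X\leftarrow X-A(i_g),\qquad Y\leftarrow Y-A(j_g).\end{aligned}\tag{4}$$

We claim that before gate $g$ the state is $\big(\sum_{h<g}\operatorname{val}(h)\delta_h,\,0,\,0\big)$. This holds for $g=1$. If it holds for $g$, then $X$ and $Y$ are the constants $\operatorname{val}(i_g)$ and $\operatorname{val}(j_g)$ at the middle instruction. That instruction is therefore carried out by the step in direction $1$ with

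$$\sigma_\ell(a,x,y)=\big(a+(1-x(0)y(0))\,\delta_g|_\ell,\;x,\;y\big),$$

which is a permutation of $\Lambda$. It adds $\operatorname{val}(g)\delta_g$ to $A$. This leaves $A(i_g)$ and $A(j_g)$ unchanged, so the last two instructions clear $X$ and $Y$. The claim follows.

Finish with $X\leftarrow X+A(n-1)$. The total number of steps is $T$. To compute $\sigma_{t,\ell}(p)$, decode $t$ through (4) and (3), and perform $O(m)$ field operations. This needs space $O(m\log q)=O(\log^2n)$ and does not use any gate value. ■

### 3.2 The Graphical Model

Every node has label set $\Lambda\cup\{\bot\}$, so $k=q^6$. We regard $\mathbb F^3$ as the set of constant maps in $\Lambda$. Define a metric on labels by

$$D(a,a)=0,\qquad D(a,\bot)=1\ \ (a\in\Lambda),\qquad D(a,b)=2\ \ (a\ne b\text{ in }\Lambda).$$

The graph has layers $0,\dots,2T$. Layer $2t$ has one *point node* for each $z\in\mathbb F^m$. Layer $2t-1$ has one *line node* for each line $\ell$ in direction $r_t$.

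Each line node $c$ is the center of two stars, each with $q$ leaves indexed by $z\in\ell$. A map $\pi_z$ tells leaf $z$ which label the center expects there:

- The *input star* has its leaves in layer $2t-2$, with $\pi_z(p)=p(z_{r_t})$.
- The *output star* has its leaves in layer $2t$, with $\pi_z(p)=(\sigma_{t,\ell}\,p)(z_{r_t})$.

In both cases $\pi_z(\bot)=\bot$. The energy of a star is

$$h(x)=\mathbf 1[x_c\in\Lambda]+\sum_{z\in\ell}D\big(\pi_z(x_c),x_z\big).\tag{5}$$

Distinct affine maps agree at no more than one point, and $\sigma_{t,\ell}$ is injective. Hence both kinds of star satisfy

$$\big|\{z\in\ell:\pi_z(p)=\pi_z(p')\}\big|\le1\qquad\text{for distinct }p,p'\in\Lambda.\tag{6}$$

This is where reversibility is used.

Let $w_j=2T+1-j$, and let $\mathbf 0\in\Lambda$ be the zero map. The energy of the MRF is

$$\mathcal E(x)=w_0\sum_{v\in\text{layer }0}D(\mathbf 0,x_v)+\sum_{j=1}^{2T}w_j\sum_{\substack{\text{stars between}\\\text{layers }j-1,\;j}}h(x).\tag{7}$$

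It has the form (1), with integer potentials between $0$ and $4T+2\le q$.

Join the two stars at each line node into one tree, and assign the terms on layer $0$ to the trees of step $1$. The lines in one direction partition $\mathbb F^m$, so the trees of one step are disjoint. Trees of steps $t$ and $t'$ share no node if $|t-t'|\ge2$. Thus the odd steps form one forest of stars, and the even steps form another.

### 3.3 Hardness

We first show that the model is tractable.

**Lemma 2** *The functions $D$, $D(\mathbf 0,\cdot)$ and $h$ are $k$-submodular. Hence the MRF (7) belongs to $\mathcal C$.*

*Proof:* Write $|a|=\mathbf 1[a\in\Lambda]$ and $I(a,b)=\mathbf 1[a=b\in\Lambda]$. Then $D(a,b)=|a|+|b|-2I(a,b)$. Let $\gamma(a,a')$ be $1$ if $a,a'$ are distinct elements of $\Lambda$, and $0$ otherwise. We have

$$|a|+|a'|-|a\sqcap a'|-|a\sqcup a'|=2\gamma(a,a').\tag{8}$$

So (2) for $D$ is equivalent to

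$$I(a,b)+I(a',b')\le I(a\sqcap a',b\sqcap b')+I(a\sqcup a',b\sqcup b')+\gamma(a,a')+\gamma(b,b').$$

If the left side is $2$, then either all four labels are equal or both $\gamma$ terms are $1$, and the right side is $2$. If the left side is $1$, say $a=b\in\Lambda$, then either some $\gamma$ term is $1$ or $a\sqcup a'=a=b\sqcup b'$. So $D$ is $k$-submodular. Fixing its first argument gives the claim for $D(\mathbf 0,\cdot)$.

Now take two assignments $x,x'$ of a star. On the pair $(x_c,x'_c)$, the map $\pi_z$ commutes with $\sqcap$ and $\sqcup$, unless $\gamma(x_c,x'_c)=1$ and $\pi_z(x_c)=\pi_z(x'_c)$. Where it commutes, the term of leaf $z$ satisfies (2), because $D$ does.

By (6), there is at most one exceptional leaf. At that leaf, applying the operations after $\pi_z$ gives a label $a\in\Lambda$ twice, whereas applying them before $\pi_z$ gives $\bot$ twice. Since $D(a,\bot)=1$, the triangle inequality shows that this term violates (2) by at most $2$. In this case the first term of (5) has slack $2$, by (8). In every case that slack is nonnegative. Summing the terms proves (2) for $h$. ■

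Let $x^*$ be the assignment that records the computation. The point node $z$ in layer $2t$ gets $P_t(z)$, and the line node $\ell$ in layer $2t-1$ gets $P_{t-1}|_\ell$. By Lemma 1, $\pi_z(x^*_c)=x^*_z$ on every star, so $h(x^*)=1$. We next show that every deviation from $x^*$ has a cost, even in the relaxation.

**Lemma 3** *For every $\mu\in L(G)$,*

$$\langle\theta,\mu\rangle-\mathcal E(x^*)\ \ge\ \sum_{v\in V}\big(1-\mu_v(x^*_v)\big).\tag{9}$$

*Proof:* Fix a star and an assignment $x$ of it, and write $\Delta_v=D(x^*_v,x_v)$. Checking the cases $x_c=x_c^*$, $x_c=\bot$ and $x_c\in\Lambda\setminus\{x_c^*\}$, and using (6) in the last one, we get

$$(q-1)\Delta_c\le\sum_{z\in\ell}D\big(x^*_z,\pi_z(x_c)\big)\le q\Delta_c.\tag{10}$$

The triangle inequality gives $D(\pi_z(x_c),x_z)\ge|D(x^*_z,\pi_z(x_c))-\Delta_z|$. Also $\mathbf 1[x_c\in\Lambda]-1\ge-\Delta_c$. Combining these with (10) yields two bounds:

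$$h(x)-1\ge(q-2)\Delta_c-\sum_z\Delta_z,\qquad h(x)-1\ge\sum_z\Delta_z-(q+1)\Delta_c.\tag{11}$$

Use the first bound for input stars and the second for output stars. On each star, take expectations under a joint distribution with the marginals given by $\mu$. Let

$$e_j=\sum_{v\in\text{layer }j}\ \sum_a\mu_v(a)D(x^*_v,a).$$

Each node in layer $j-1$ or $j$ lies in exactly one star between these two layers. Therefore

$$\langle\theta,\mu\rangle-\mathcal E(x^*)\ge w_0e_0+\sum_{j\text{ odd}}w_j\big((q-2)e_j-e_{j-1}\big)+\sum_{j\ge2\text{ even}}w_j\big(e_j-(q+1)e_{j-1}\big).$$

For even $j$, the coefficient of $e_j$ is $w_j-w_{j+1}=1$, where $w_{2T+1}=0$. For odd $j$, it is

$$(q-2)w_j-(q+1)(w_j-1)=q+1-3w_j\ge1,$$

because $w_j\le2T$ and $q\ge6T$. So the left side of (9) is at least $\sum_je_j$. Distinct labels are at distance at least $1$, which gives (9). ■

**Theorem 1** *MAP inference in $\mathcal C$, with $k$ part of the input, is P-complete under reductions using space $O(\log^2 n)$. A circuit with $n$ gates is mapped to an MRF of size $N=n^{O(\log n)}$ such that:*

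1. *$k=O(n^6\log^{12}n)$, and all potentials are integers in $[0,k^{1/6}]$;*
2. *the graph is the union of two forests of stars, and each star carries a $k$-submodular energy;*
3. *the LP relaxation has a unique optimum, which is integral and satisfies (9).*

*Consequently, if MAP inference on these instances is in NC, then P is contained in polylogarithmic space and EXP = PSPACE. If it has circuits of polynomial size and depth $k^{o(1)}\log^{O(1)}N$, then the circuit value problem has circuits of size $n^{O(\log n)}$ and depth $n^{o(1)}$. The last implication also holds for randomized circuits.*

*Proof:* Polynomial-time solvability was shown in Section 2.1. We have $q=O(n\log^2n)$, and the graph has at most $(2T+1)q^m$ nodes and $2Tq^m$ edges. A table entry is indexed by $O(\log^2n)$ bits, and Lemma 1 lets us compute it in that much space.

Items 1 and 2 follow from Section 3.2 and Lemma 2. By Lemma 3, an optimal $\mu$ has its node marginals concentrated on $x^*$, and these determine its edge marginals. This gives item 3. The output of the circuit is the second component of the MAP label of any node in the last layer.

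Composing the reduction with an NC algorithm decides the circuit value problem in space polylogarithmic in $N$, hence in $n$. So P is contained in polylogarithmic space, and padding gives EXP = PSPACE. For the last statement, compose the assumed circuits with the depth $O(\log^4n)$ circuits for the reduction. ■

The theorem places no restriction on how an algorithm decomposes the graph or what its processors exchange. It applies even though each of the two forests can be solved exactly in polylogarithmic depth.

### 3.4 Extension to Submodular Functions on Lattices

The *diamond* is the lattice $\Lambda\cup\{\bot,\top\}$ in which distinct elements of $\Lambda$ have meet $\bot$ and join $\top$ [19]. A function is submodular on it if (2) holds with $\wedge,\vee$ in place of $\sqcap,\sqcup$. The basic LP is tight for sums of such functions as well [18].

**Corollary 1** *Theorem 1 also holds with submodularity on the diamond in place of $k$-submodularity.*

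*Proof:* Use (5) and (7) with $\pi_z(\top)=\top$. Let $|\cdot|$ be the rank, with values $0,1,2$, and let $D(a,b)=|a\vee b|-|a\wedge b|$. This is the distance in the Hasse diagram, and it extends the previous metric.

The rank is monotone and satisfies $|s\vee s'|+|s\wedge s'|=|s|+|s'|$. Apply this to $s=a\vee b$ and $s'=a'\vee b'$, and note that $(a\wedge a')\vee(b\wedge b')\le s\wedge s'$. It follows that $|a\vee b|$ is submodular in $(a,b)$. Dually, $-|a\wedge b|$ is submodular, and hence so is $D$.

The rest of Lemma 2 carries over. At an exceptional leaf, the two copies of $a$ are now replaced by $\bot$ and $\top$, each at distance $1$ from $a$, and the first term of (5) again has slack $2$. In Lemma 3, the label $\top$ behaves exactly as $\bot$ does. ■

## 4 A Parallel Algorithm for Three Labels

We now fix a finite set $\Gamma$ of rational-valued cost functions, called a *language*. An instance has energy $\mathcal E=\sum_{e=1}^Ng_e$. Each factor $g_e$ is a function from $\Gamma$, applied to some of the variables and multiplied by a positive integer weight of at most $W$. After shifting and scaling $\Gamma$, we may assume that the costs are nonnegative integers. Constants in this section depend on $\Gamma$.

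### 4.1 Skew Bisubmodular Factors

Write the labels as $\{-,0,+\}$, with $0$ in the role of $\bot$. Let $\sqcup_+$ agree with $\sqcup$, except that it maps the pair $\{+,-\}$ to $+$. For $0<\alpha\le1$, a function $g$ is *$\alpha$-bisubmodular* if

$$g(x\sqcap y)+\alpha\,g(x\sqcup y)+(1-\alpha)\,g(x\sqcup_+y)\le g(x)+g(y).\tag{12}$$

We use the classification of Huber, Krokhin and Powell [13]. For a language on at most three labels, either MAP inference is NP-hard, or the labels can be restricted, without changing the optimal value of any instance, so that one of the following holds:

- all functions are submodular with respect to a total order of the labels;
- after renaming the labels, all functions are $\alpha$-bisubmodular for a common $\alpha\in(0,1]$.

The conditions (12) are finitely many rational linear inequalities in $\alpha$, so we may take $\alpha$ rational.

The first case reduces to Boolean variables in the standard way. Encode each label by its threshold bits. For a set $S$ of bits equal to one, let $\bar S$ be the smallest valid encoding that contains it. Replace each $f\in\Gamma$ by

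$$\tilde f(S)=f(\bar S)+M|\bar S|-M|S|,\qquad M=\max f-\min f.$$

On valid encodings, $f+M|\cdot|$ is monotone and submodular. Since $\overline{S\cup S'}=\bar S\cup\bar S'$ and $\overline{S\cap S'}\subseteq\bar S\cap\bar S'$, the function $\tilde f$ is submodular. Moreover $\tilde f(S)\ge f(\bar S)$, with equality on valid encodings. So closing a minimizer of the new instance gives a MAP assignment.

A Boolean submodular function satisfies (12) on the labels $\{0,+\}$ with $\alpha=1$. It therefore suffices to treat nonnegative factors of arity at most a constant $\rho$ that satisfy (12) on $\{0,+\}$ or on $\{-,0,+\}$.

### 4.2 The Flow Network

A *literal* is a statement $x_v=s$, written $(v,s)$, where $s$ is a nonzero label. We associate a function $\lambda_L$ with each literal $L$:

| | $x_v=+$ | $x_v=0$ | $x_v=-$ |
|---|---|---|---|
| $\lambda_{(v,+)}$ | $1$ | $0$ | $-\alpha$ |
| $\lambda_{(v,-)}$ | $-1/\alpha$ | $0$ | $1$ |

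We also set $\lambda_{\rm true}=1$ and $\lambda_{\rm false}=0$. All these functions satisfy (12) with equality.

The network has the literals as nodes, together with a source *true* and a sink *false*. The nodes *of factor $e$* are the literals of its variables, the source and the sink. For each ordered pair of distinct nodes $L,L'$ of $e$, the factor contributes its own arc, with capacity

$$\operatorname{cap}_e(L,L')=\min\{g_e(x):\lambda_L(x)>\lambda_{L'}(x)\}.\tag{13}$$

The minimum of the empty set is $\infty$.

Let $c_1=\lceil2(2\rho+2)^2/\alpha\rceil$. Given a feasible flow $\varphi$ of value $|\varphi|$, we update all factors in parallel:

$$g_e\leftarrow g_e-\frac1{c_1}\sum_{L,L'}\varphi_e(L,L')\,(\lambda_L-\lambda_{L'}).\tag{14}$$

A *cut* is a set $S$ of nodes that contains the source but not the sink. It defines an assignment $x^S$ as follows. If exactly one literal $(v,s)$ of $v$ lies in $S$, then $x^S_v=s$. Otherwise $x^S_v=0$.

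### 4.3 Convergence

We show that a flow raises a lower bound on the energy, and that a cut gives an assignment whose remaining cost is comparable to its capacity.

**Lemma 4** *The update (14) preserves nonnegativity and (12). It lowers $\sum_eg_e(x)$ by exactly $|\varphi|/c_1$ for every $x$.*

*Proof:* The subtracted function satisfies (12) with equality. Fix $x$. If an arc has $\lambda_L(x)>\lambda_{L'}(x)$, its flow is at most $g_e(x)$ by (13), and $\lambda_L(x)-\lambda_{L'}(x)\le2/\alpha$. A factor has at most $(2\rho+2)^2$ arcs, so $g_e(x)$ stays nonnegative. When we sum (14) over $e$, flow conservation cancels every literal and leaves $|\varphi|(\lambda_{\rm true}-\lambda_{\rm false})/c_1$. ■

**Lemma 5** *There is an integer $c_2$, depending only on $\rho$ and $\alpha$, with the following property. For every cut $S$ and factor $e$, we have $g_e(x^S)\le c_2\kappa$, where $\kappa$ is the total capacity of the arcs of $e$ that leave $S$.*

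*Proof:* Assume $\kappa<\infty$. The arc from true to false has capacity $\min g_e$, so the set $\{x:g_e(x)\le\kappa\}$ is nonempty. Let $Z$ be its closure under $\sqcap$ and $\sqcup$, and also under $\sqcup_+$ if $\alpha<1$.

Put $\beta=2/\min(\alpha,1-\alpha)$ if $\alpha<1$, and $\beta=2$ otherwise. By (12) and nonnegativity, one round of applying the operations multiplies the largest cost by at most $\beta$. The closure is reached within $3^\rho$ rounds. Hence $g_e\le c_2\kappa$ on $Z$, with $c_2=\lceil\beta\rceil^{3^\rho}$. It remains to show that the restriction of $x^S$ to $e$ lies in $Z$.

If $\lambda_L\le\lambda_{L'}$ on $Z$ for distinct nodes $L,L'$ of $e$, then $\operatorname{cap}_e(L,L')>\kappa$, so this arc does not leave $S$. Thus

$$L\in S\ \text{ and }\ \lambda_L\le\lambda_{L'}\text{ on }Z\quad\Longrightarrow\quad L'\in S.\tag{15}$$

Let $L\in S$ be a node of $e$. Some tuple in $Z$ satisfies $L$, since otherwise $\lambda_L\le\lambda_{\rm false}$ on $Z$, contradicting (15). Let $y^L\in Z$ be the $\sqcap$ of all tuples in $Z$ that satisfy $L$. Then $y^L$ satisfies $L$. Every literal $L'$ that holds in $y^L$ holds in all of these tuples, that is, $L$ implies $L'$ on $Z$.

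We claim that each such $L'$ lies in $S$. By (15), it suffices to check $\lambda_L(x)\le\lambda_{L'}(x)$ for $x\in Z$. This is clear if $L$ is the source or $L'=L$. So let $L=(u,s)$ and $L'=(v,s')$ with $u\ne v$.

- If $x_u=s$, both sides equal $1$.
- If $x_u=0$, the inequality can fail only when $x_v=-s'$. But then $x\sqcup y^L\in Z$ satisfies $L$ and not $L'$, which is impossible.
- If $x_u=-s$, the inequality can fail only when $x_v=-s'$, $s=+$, $s'=-$ and $\alpha<1$. But then $x\sqcup_+y^L\in Z$ has label $+$ at both $u$ and $v$, which is again impossible.

This proves the claim. List the tuples $y^L$, over the nodes $L\in S$ of $e$, as $y^1,\dots,y^p$. The literals that hold in at least one of them are exactly the literals of $e$ in $S$.

Define $a\triangleleft b=(a\sqcup b)\sqcup b$. This tuple equals $b$ where $b$ is nonzero, and $a$ elsewhere. Let $y=(\cdots(y^1\triangleleft y^2)\cdots)\triangleleft y^p$, and consider

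$$(y\triangleleft y^1)\sqcap\cdots\sqcap(y\triangleleft y^p)\in Z.$$

If exactly one literal of $v$ is in $S$, all $p$ terms have that label at $v$. If both literals are in $S$, two terms have opposite signs at $v$. If none is, all terms are $0$ at $v$. So this tuple is the restriction of $x^S$. ■

**Theorem 2** *Let $\Gamma$ be a finite language of rational-valued cost functions on at most three labels. Either MAP inference for $\Gamma$ is NP-hard, or an exact MAP assignment can be found with $O(\log(NW))$ maximum flows in networks with $O(N)$ arcs and integer capacities $O(N^2W)$. In the second case, if $W=N^{O(1)}$, the problem is in RNC and can also be solved in randomized sequential time $N^{1+o(1)}$.*

*Proof:* By Section 4.1, we may assume that the factors satisfy (12). Let $R=\min_x\sum_eg_e(x)$ for the current factors. Initially $R$ is at most the integer $R_0=\sum_e\max g_e=O(NW)$.

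Let $J=O(N)$ be the number of arcs, and put $\delta=1/(2c_2J)$. In each iteration, round the capacities (13) down to multiples of $\delta$ and truncate them at $c_1R_0+1$. Compute a maximum flow $\varphi$, in multiples of $\delta$, and a minimum cut $S$. If $c_2|\varphi|<1/2$, output $x^S$. Otherwise apply (14) and repeat.

By Lemma 4, $|\varphi|\le c_1R\le c_1R_0$, so no truncated arc leaves $S$. The unrounded capacity of $S$ is therefore at most $|\varphi|+J\delta$. Lemma 5 gives

$$R\le\sum_eg_e(x^S)\le c_2|\varphi|+\tfrac12.\tag{16}$$

The function $\sum_eg_e$ is nonnegative and differs from $\mathcal E$ by a constant. When the algorithm stops, (16) thus gives $\mathcal E(x^S)<\min\mathcal E+1$. Since $\mathcal E$ is integer-valued, $x^S$ is a MAP assignment.

When the algorithm does not stop, (16) gives $R\le2c_2|\varphi|$. The update then multiplies $R$ by at most $1-1/(2c_1c_2)$. In such an iteration we also have $R\ge|\varphi|/c_1\ge1/(2c_1c_2)$. So there are $O(\log(NW))$ iterations.

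In units of $\delta$, the capacities are integers of size $O(N^2W)$. The table entries have a common denominator $O(N)$ and magnitude $(NW)^{O(1)}$. Computing (13) and (14) takes a constant number of arithmetic operations per factor.

Maximum flow with polynomially bounded integer capacities is in RNC [16], and takes almost linear sequential time [6]. A minimum cut is obtained from the flow by reachability, which is in NC and takes linear sequential time. Both bounds follow. ■

## 5 Conclusions

A tight relaxation and small potentials are enough to parallelize graph cuts. We have shown that the same holds for every fixed tractable finite-valued language on at most three labels. When the number of labels grows, pairwise $k$-submodular models and submodular models on diamonds can carry out arbitrary polynomial-time computations, at quasi-polynomial size. No NC algorithm solves them unless EXP = PSPACE, even when they decompose into two forests of stars.

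Two questions remain open. The first is whether every fixed tractable finite-valued language is in RNC for small weights; a natural next case is $3$-submodular factors of bounded arity. The second is whether the reduction in Theorem 1 can be made polynomial in size.
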